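\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Gr}{\mathcal G}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\wrap}{\mathrm{wrap}}
\newcommand{\recur}{\mathrm{recur}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Orientation Boundary Beyond One Payload:\\
A Classification of Linear Observations with a Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

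\begin{document}
\maketitle

\begin{abstract}
The recursor rule
\[
 \recur(b,s,\suc(n))\to\wrap(s,\recur(b,s,n))
\]
lowers a counter while duplicating $s$. For one fixed payload observation,
Rahnama proved that a maximum of polynomials with natural coefficients in counter
and payload orients all root instances exactly when it ignores the payload and is
strictly increasing in the counter. We extend this Orientation Boundary to other
observations. On ground terms we give a necessary and sufficient condition for it
when the payload is an arbitrary function. We also prove it for any number of
nonzero payload observations that retain both wrapper arguments and are defined
compositionally by constants, sums, maxima and minima.

The main theorem covers every natural matrix interpretation with a counter
coordinate, in any dimension and without positivity conditions, with root
orientation required under all assignments. Its observed coordinates split into two
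sets. Every monotone orienter of polynomial growth is at most polylogarithmic along
the first set, and a single piecewise-polynomial orienter dominates all coordinates
of the second. Membership in these sets is PSPACE-complete, whereas one linear
program decides whether Rahnama's equivalence holds. The latter question is
undecidable if assignments are restricted to ground terms or if the observations
may be polynomial.
\end{abstract}

\section{Introduction}

A direct measure for the rule
\begin{equation}\label{eq:rule}
 l=\recur(b,s,\suc(n))\;\to\;r=\wrap(s,\recur(b,s,n))
\end{equation}
first records some numbers about a term, its \emph{observations}, and then combines
them into one value that must decrease from $l$ to $r$. The recursion counter falls
across the step, but an observation that registers the second copy of $s$ rises.
Which observations can such a measure afford to use?

Rahnama's Orientation Boundary~\cite{Rah} answers this for the counter $c$, one
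payload observation $p_0$, and the grammar $\Gr$ of constants, sums, products and
maxima. The orienters are the payload-independent, counter-strict expressions.
The proof uses a special feature of $p_0$: its value at $l$ does not depend on $s$,
so $r$ can be made arbitrarily large while $l$ is observed to stay fixed. Term
size already lacks this feature. With several observations the conclusion can fail,
because one observation may pay for the growth of another.

Our main theorem settles the question for all matrix interpretations that have a
counter coordinate, under the usual requirement of orientation for all assignments.

\begin{quote}
\emph{There is a computable set $P$ of observations such that every monotone
orienter of polynomial growth is at most polylogarithmic along $P$, and one such
orienter dominates the sum of all observations outside $P$}
(Theorem~\ref{thm:main}).
\end{quote}

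Rahnama's equivalence holds exactly when $P$ contains every observation other than
the counter (Theorem~\ref{thm:lp}). The pair $(c,p_0)$ is one instance.

The proof chains steps into runs, allowing observed values to be lowered between
steps. Some observations can be supplied for $n$ steps from an initial stock of
size polynomial in $n$. The remaining ones contract into a bounded region, where
the integer dynamics is a finite graph. If this graph has a cycle, runs are long
and exponential growth obstructs orientation. If it has none, runs are so short
that exponential growth can be absorbed. The only obstruction is then growth fed by
arguments that the left side does not observe.

\paragraph{Relation to prior work.}
We know of no earlier strengthening of the Orientation Boundary. The vector theorem
of~\cite{Rah} keeps the observations $(c,p_0)$ and the grammar $\Gr$. Its
natural-matrix barrier compares one tracked coordinate at which both wrapper
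matrices have a positive diagonal entry. Here the matrices are unrestricted apart
from the counter, and the measure is any monotone function of polynomial growth of
any number of coordinates. Our runs have the form of trajectories in von Neumann's
growth model~\cite{vN}. The use of duality to find linear ranking functions is
standard~\cite{PR}, and its iteration to separate polynomial from exponential growth
is known from vector addition systems~\cite{Bra,Ler,Zul}.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The boundary on terms.} Theorem~\ref{thm:one} gives the exact
condition on a single payload function. Theorem~\ref{thm:retain} treats many payloads
at once. Each contains the Orientation Boundary of~\cite{Rah}.
\item \textbf{Linear observations.} Theorem~\ref{thm:main} gives matching
barriers and escapes for every linear system with a counter.
\item \textbf{Decision.} For these systems, validity of the boundary is decidable
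in polynomial time, and membership in $P$ is PSPACE-complete
(Theorems~\ref{thm:lp} and~\ref{thm:pspace}). Theorem~\ref{thm:undec} shows that
three neighbouring problems are undecidable.
\end{enumerate}
Like the theorem they extend, all results concern root instances
of~\eqref{eq:rule}. They have not been machine-checked.

\begin{table}[ht]
\centering\small
\caption{Scope of the results. Every row also observes the counter.}
\begin{tabularx}{\textwidth}{@{}lYYlY@{}}
\toprule
Result & Observations & Measures & Instances & Conclusion\\
\midrule
\cite{Rah} & $p_0$ & $\Gr$ & terms & boundary holds\\
Thm.~\ref{thm:one} & one arbitrary function & $\Gr$ & terms &
 exact criterion\\
Thm.~\ref{thm:retain} & any number; nonzero, retaining, built by $+,\max,\min$ &
 $\Gr$ & terms & boundary holds\\
Thm.~\ref{thm:main} & any number; linear & monotone, polynomial growth &
 assignments & exact set of usable observations\\
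\bottomrule
\end{tabularx}
\end{table}

\paragraph{Organization.}
Sections~\ref{sec:back} and~\ref{sec:prelim} fix tools and definitions.
Section~\ref{sec:terms} proves the results on terms, Section~\ref{sec:linear} the
classification, and Section~\ref{sec:decision} the decision theorems.

\section{Background}\label{sec:back}

Inequalities between vectors, including strict ones, are meant in every coordinate.
We write $|x|$ for the sum of the coordinates of $x$ and $\one_A$ for the indicator
vector of $A$. We use Ville's theorem of the alternative in two
equivalent forms~\cite{Gale}. For a rational matrix $M$:
\begin{itemize}
\item[(V1)] either $Mv>0$ for some $v\ge0$, or $yM\le0$ for some nonzero $y\ge0$,
but not both;
\item[(V2)] either $yM<0$ for some $y\ge0$, or $Mv\ge0$ for some nonzero $v\ge0$,
but not both.
\end{itemize}
The solutions can be taken integral. We also use Dickson's lemma, that an
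upward-closed subset of $\N^d$ has finitely many minimal elements. Finally, linear
programming is in polynomial time and integer feasibility is in NP~\cite{Sch}, and
$\mathrm{NPSPACE}=\mathrm{PSPACE}$.

\section{Preliminaries: observations and measures}\label{sec:prelim}

\subsection{Steps and grammars}

Terms are ground terms over $\zero,\suc,\wrap,\recur$. Let $\operatorname{sp}(t)$
count the leading successors of $t$. The observations of~\cite{Rah} vanish at the
heads $\zero$ and $\suc$ and satisfy
\begin{align*}
 c(\recur(b,s,n))&=\operatorname{sp}(n)+c(b), & c(\wrap(s,t))&=c(t),\\
 p_0(\recur(b,s,n))&=p_0(b), & p_0(\wrap(s,t))&=p_0(s)+p_0(t)+1.
\end{align*}

\begin{definition}[Steps and orientation]
Let $I$ be a finite set with a distinguished element $c$. A \emph{step set} is a
set of pairs $(x,x')\in\N^I\times\N^I$, called \emph{steps}, with $x_c=x'_c+1$, at
least one of which has $x'_c=0$. A \emph{measure} is a function $e:\N^I\to\N$. It
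\emph{orients} the step set if $e(x')<e(x)$ for all steps, and is
\emph{nonincreasing} if $e(x')\le e(x)$ for all steps. It is \emph{monotone} if
$x\le z$ implies $e(x)\le e(z)$. It has \emph{polynomial growth} if
$e(x)\le K(1+|x|)^K$ for some $K$.
\end{definition}

Any function $p$ from terms to $\N^d$ gives a step set, consisting of the pairs
$\bigl((c(l),p(l)),(c(r),p(r))\bigr)$ for the ground instances of~\eqref{eq:rule}.

\begin{definition}[Grammars and the boundary]
The grammar $\Gr$ is generated by the coordinates and the natural constants under
$+$, $\times$ and $\max$. The grammar $\Gr^+$ also allows $\min$ and
$\pred(x)=\max(x-1,0)$. A measure is \emph{payload-independent} if it depends only
on $x_c$, and \emph{counter-strict} if it is strictly increasing in $x_c$.
\emph{The boundary holds} for a step set if its orienters in $\Gr$ are exactly the
payload-independent, counter-strict expressions.
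\end{definition}

All expressions of $\Gr^+$ are monotone and have polynomial growth. On nonnegative
reals, sums and products distribute over maxima. So each $e\in\Gr$ is a maximum of
finitely many polynomials with natural coefficients. It is therefore convex along
every ray $a+tz$ with $a,z\ge0$.

By convexity, a payload-independent $e\in\Gr$ that decreases from counter $1$ to
counter $0$ is counter-strict. Such an expression thus orients if and only if it is
counter-strict. Hence \emph{the boundary holds if and only if every orienter in
$\Gr$ is payload-independent}.

\subsection{Linear systems}

A natural matrix interpretation~\cite{EWZ} of dimension $\delta$ interprets each
$k$-ary symbol by an affine map $(\N^\delta)^k\to\N^\delta$ with natural
coefficients. We impose no positivity conditions. Choose a set $I$ of observed
coordinates; the others are hidden. An assignment to $b,s,n$ is a vector
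$u\in\N^m$, where $m=3\delta$. The observed values of $l$ and $r$ are
\begin{equation}\label{eq:lin}
 x=Fu+f,\qquad x'=Gu+g,
\end{equation}
with natural matrices $F,G$ and natural vectors $f,g$. We denote the $i$th columns
by $F^i$ and $G^i$.

\begin{definition}[Linear system]
These data form a \emph{linear system} if there is a \emph{counter} $c\in I$: the
rows $c$ of $F$ and $G$ are equal and nonzero, $f_c=1$, and $g_c=0$. Its steps are
the pairs~\eqref{eq:lin} for all $u\in\N^m$.
\end{definition}

The pair $(c,p_0)$ is a linear system with $\operatorname{sp}$ hidden. Its steps are
$(k+1,p)\to(k,p+z+1)$ for $k,p,z\in\N$, and all of them occur on terms~\cite{Rah}.

\begin{remark}[Realization]\label{rem:real}
Arbitrary natural $F,G,f,g$ can be realized on the non-counter rows, beside a counter
that uses separate columns. Take a hidden vector $h$, and observe $c$ together with a
vector $o$ defined by $o(\recur(b,s,n))=Fh(s)+f$ and $o(\wrap(s,t))=Gh(s)+g$.
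The unused columns are zero on both sides.
\end{remark}

\section{The orientation criterion on terms}\label{sec:terms}

At counter $k$, one more counter unit multiplies an expression of $\Gr$ by only
$1+O(1/k)$. This cannot compensate for a fixed relative increase of a large payload.

\begin{lemma}[Scaling inequality]\label{lem:scale}
Let $e\in\Gr$ be a maximum of polynomials of degree at most $D$, and suppose $e$ is
not payload-independent. Let $k\ge1$ and $\theta_k=(1+1/k)^D$. Let $p,p'$ be natural
payload vectors with $e(k,p')\le e(k+1,p)$ and $p\le\rho p'$, where
$0\le\rho\le1/\theta_k$. Then
\[
 (1-\theta_k\rho)\min_j p'_j\le\theta_k\,e(k,0).
\]
\end{lemma}
\begin{proof}
The degree bound, monotonicity and convexity give, in this order,
\[
 e(k,p')\le\theta_ke(k,p)\le\theta_ke(k,\rho p')
 \le\theta_k\rho\,e(k,p')+\theta_ke(k,0).
\]
Some monomial of $e$ contains a payload variable, so $e(k,p')\ge\min_jp'_j$.
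\end{proof}

\begin{theorem}[Exact criterion for one payload]\label{thm:one}
Take any step set with one payload coordinate, for instance that of an arbitrary
function from terms to $\N$. The boundary fails if and only if there is an integer
$K\ge1$ such that every step $(k+1,p)\to(k,p')$ with $k\ge1$ satisfies
\begin{equation}\label{eq:drift}
 p'\le(1+K/k)\,p+Kk^K.
\end{equation}
\end{theorem}
\begin{proof}
Let $e\in\Gr$ be a payload-dependent orienter of degree at most $D$. If
$p'>\theta_kp$, Lemma~\ref{lem:scale} with $\rho=p/p'$ gives
\[
 p'-\theta_kp\le\theta_ke(k,0)\le2^De(1,0)k^D.
\]
This bound is trivial if $p'\le\theta_kp$. Since $\theta_k\le1+2^D/k$, we
obtain~\eqref{eq:drift} with $K=2^D(1+e(1,0))$.

Conversely, assume~\eqref{eq:drift} and put $e(k,p)=k^Kp+k^{2K+1}$. Then
$e(0,p')=0<e(1,p)$. For $k\ge1$,
\[
 e(k,p')\le(k^K+Kk^{K-1})p+Kk^{2K}+k^{2K+1}<e(k+1,p).\qedhere
\]
\end{proof}

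For $p_0$, the value $p'$ is unbounded at fixed $k$ and $p$. So~\eqref{eq:drift}
fails, and we recover the theorem of~\cite{Rah}. The next theorem allows many
observations, each of which may register $s$ on both sides of the rule.

\begin{theorem}[Boundary for retaining observations]\label{thm:retain}
Let $p=(p_1,\dots,p_d)$ map terms to $\N^d$. Suppose that:
\begin{enumerate}
\item for each symbol $\varphi$, each $p_j(\varphi(t_1,\dots,t_a))$ is given by a
fixed expression in the coordinates of $p(t_1),\dots,p(t_a)$, built with natural
constants, sums, maxima and minima;
\item $p(\wrap(s,t))\ge p(s)+p(t)$ for all terms $s,t$;
\item no $p_j$ vanishes identically.
\end{enumerate}
Then an expression of $\Gr$ in $c,p_1,\dots,p_d$ orients every ground instance
of~\eqref{eq:rule} if and only if it is payload-independent and counter-strict.
\end{theorem}
\begin{proof}
By structural induction, every map $\Theta$ given by expressions as in (i) is
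monotone and Lipschitz, and satisfies $\Theta(Kz)\le K\Theta(z)$ for $K\ge1$.

Wrapping together witnesses for (iii) gives a term $s_0$ with $p(s_0)>0$. Put
\[
 s_{i+1}=\wrap\bigl(\wrap(s_i,s_i),\recur(\zero,s_i,\zero)\bigr),\quad
 z_i=p(s_i),\quad a_i=p(\recur(\zero,s_i,\zero)).
\]
By (ii), $z_{i+1}\ge2z_i+a_i$, so every coordinate of $z_i$ tends to infinity. Also
$z_{i+1}=\Theta(z_i)$ for a fixed $\Theta$ as above. Choose an integer $K\ge1$ with
$z_1\le Kz_0$. If $z_{i+1}\le Kz_i$, then
$z_{i+2}\le\Theta(Kz_i)\le Kz_{i+1}$. Thus $a_i\le z_{i+1}\le Kz_i$ for all $i$.

Suppose $e\in\Gr$ is a payload-dependent orienter. Put $\rho=(K+1)/(K+2)$ and fix
$k\ge1$ with $\theta_k\rho<1$. Let $l_i\to r_i$ be the instance with $b=\zero$,
$s=s_i$ and $n=\suc^k(\zero)$, so that $c(r_i)=k$. The Lipschitz property and (ii)
give a constant vector $C$, independent of $i$, with
\[
 p(l_i)\le a_i+C,\qquad p(r_i)\ge z_i+a_i-C.
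\]
Once $z_i\ge(2K+3)C$, the bound $a_i\le Kz_i$ yields $p(l_i)\le\rho\,p(r_i)$.
Lemma~\ref{lem:scale} now bounds $\min_jp_j(r_i)$ independently of $i$. This
contradicts $p(r_i)\ge z_i$.
\end{proof}

The theorem applies, for example, to $p_0$, term size and all four symbol counts
taken together.

\begin{remark}[Each hypothesis is needed]\label{rem:needed}
If products are allowed in (i), take the polynomial escape of~\cite{Rah}:
$\zero=0$, $\suc(n)=n+1$, $\wrap(s,t)=s+t+1$ and
$\recur(b,s,n)=(n+1)(s+b+2)$. This observation orients by itself.
Without (ii), observe the size $|t|$ and the function $a$ with
$a(\recur(b,s,n))=|s|$, $a(\wrap(s,t))=a(t)$ and value zero elsewhere. Since
$|r|=|l|+|s|$, the measure $|t|+c(t)(a(t)+1)$ orients. Without (iii), take $p=0$;
then $c+p$ orients.
\end{remark}

\section{Barriers and escapes for linear observations}\label{sec:linear}

\begin{theorem}[Orientation Boundary for linear systems]\label{thm:main}
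Every linear system has a unique set $P\subseteq I$, its \emph{payload set}, with
the following two properties.
\begin{enumerate}
\item \emph{Barrier.} For every nonincreasing monotone measure $e$ of polynomial
growth there is $K$ such that $e(t\one_P)=O((\log t)^K)$ as $t\to\infty$. If
moreover $e\in\Gr^+$, then $e(t\one_P)$ is bounded.
\item \emph{Escape.} Some orienter $e\in\Gr^+$ satisfies
$e(x)\ge\sum_{j\notin P}x_j$ for all $x\in\N^I$.
\end{enumerate}
\end{theorem}

Uniqueness is immediate: (i) and (ii) imply that $j\notin P$ exactly when some
monotone orienter of polynomial growth satisfies $e(x)\ge x_j$ for all $x$. In
particular $c\notin P$. Since (i) assumes only nonincrease, it also applies to the
leading coordinate of a lexicographic measure.

Fix a linear system and put $d=|I|$. A \emph{run} of length $n\ge1$ is a sequence
$u_1,\dots,u_n\in\N^m$ with
\begin{equation}\label{eq:run}
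 Fu_{k+1}+f\le Gu_k+g\qquad(1\le k<n).
\end{equation}
Its \emph{start} is $Fu_1+f$ and its \emph{end} is $Gu_n+g$. Every nonincreasing
monotone measure satisfies
\begin{equation}\label{eq:ends}
 e(\text{end})\le e(\text{start}).
\end{equation}

\subsection{Observations paid for by the counter}

Let $c\in J\subseteq I$. A column $i$ is \emph{$J$-free} if $F^i$ vanishes on $J$.
A \emph{price over $J$} is a nonzero row vector $y\in\N^I$ that vanishes on $J$ and
satisfies $yG^i\le yF^i$ for every $J$-free column.

Start with $J_0=\{c\}$. While there is a price $y_{k+1}$ over $J_k$, put
$J_{k+1}=J_k\cup\supp y_{k+1}$. Call the final set $J$, and put $E=I\setminus J$.
Apply (V1) to the rows $E$ and the $J$-free columns of $G-F$. It gives $v\in\N^m$
with
\begin{equation}\label{eq:v}
 (Fv)_j=0\quad(j\in J),\qquad (Gv)_j>(Fv)_j\quad(j\in E).
\end{equation}

\begin{lemma}[Polynomial escape]\label{lem:price}
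Let $y_1,\dots,y_q$ be the first $q$ prices. Put $Y_0(x)=x_c+1$ and $Y_k(x)=y_kx$.
For a sufficiently large integer $K$, the expression
\[
 e(x)=\sum_{k=0}^q(Kx_c+1)^{q-k}\,Y_k(x)
\]
of $\Gr$ orients the system and satisfies $e(x)\ge\sum_{j\in J_q}x_j$.
\end{lemma}
\begin{proof}
The lower bound is clear. Consider a step~\eqref{eq:lin} and let $k\ge1$. If column
$i$ is not $J_{k-1}$-free, then $u_i\le\sum_{j\in J_{k-1}}x_j$. The free columns
contribute at most zero to $Y_k(x')-Y_k(x)$. Since
$1+\sum_{j\in J_{k-1}}x_j\le\sum_{h<k}Y_h(x)$, there is $K$, independent of the step,
with
\[
 Y_k(x')\le Y_k(x)+K\sum_{h<k}Y_h(x).
\]
Also $Y_0(x')=Y_0(x)-1$. With $B=Kx'_c+1\ge1$ we get
\[
 e(x')<\sum_{k=0}^q\Bigl(B^{q-k}+K\sum_{h=k+1}^qB^{q-h}\Bigr)Y_k(x)
 \le\sum_{k=0}^q(B+K)^{q-k}Y_k(x)=e(x).\qedhere
\]
\end{proof}

By~\eqref{eq:v}, the observations in $E$ can grow exponentially in the length of a
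run. Whether this obstructs orientation depends on how long integer runs can be.

\subsection{Stock and contraction}

Call $w\in\N^m$ \emph{sustainable over $A\subseteq I$} if $(Gw)_j\ge(Fw)_j$ for all
$j\notin A$. Start with $A_0=\emptyset$. While some $v_{i+1}$ is sustainable over
$A_i$ and has $\supp Gv_{i+1}\not\subseteq A_i$, put
$A_{i+1}=A_i\cup\supp Gv_{i+1}$. Call the final set $A=A_\sigma$, and put
$Z=I\setminus A$. Both $Fv_i$ and $Gv_i$ are supported in $A_i$, and
\begin{equation}\label{eq:closed}
 \text{if $w$ is sustainable over $A$, then $Gw$ and $Fw$ vanish on $Z$.}
\end{equation}

\begin{lemma}[Polynomial stock]\label{lem:stock}
For integers $n,T\ge1$ there are $w_1,\dots,w_{n+1}\in\N^m$ with
$|w_1|=O(Tn^\sigma)$ and $Gw_k-Fw_{k+1}\ge T\one_A$ for $1\le k\le n$.
\end{lemma}
\begin{proof}
Let the integer $M\ge1$ bound the entries of all $Fv_i$. Put
\[
 a_i=(1+nM)^{\sigma-i},\qquad w_k=T(n+1-k)\sum_{i=1}^\sigma a_iv_i.
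\]
The size bound holds, and $Gw_k-Fw_{k+1}$ vanishes on $Z$. Let
$j\in A_i\setminus A_{i-1}$ and consider coordinate $j$ of $Gw_k-Fw_{k+1}$. The
vectors $v_h$ with $h<i$ contribute zero. The vector $v_i$ contributes at least
$Ta_i$, because $(Gv_i)_j\ge\max(1,(Fv_i)_j)$. Each $v_h$ with $h>i$ contributes at
least $-TnMa_h$. The total is at least $T(a_i-nM\sum_{h>i}a_h)=T$.
\end{proof}

Call column $i$ \emph{active} if $F^i$ or $G^i$ is nonzero on $Z$.

\begin{lemma}[Contraction]\label{lem:contract}
There are a form $V(x)=\sum_{j\in Z}y_jx_j$ with positive integer coefficients, a
rational $\lambda\in[0,1)$ and $\gamma\in\N$ such that every step~\eqref{eq:lin}
satisfies
\[
 V(x')\le\lambda V(x)+\gamma,\qquad u_i\le V(x)\quad\text{for all active }i.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:closed}, no nonzero vector supported on active columns is sustainable
over $A$. By (V2) there is $y\ge0$, supported in $Z$, with $yG^i<yF^i$ for all active
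$i$. These inequalities are strict, so after perturbing and scaling we may take $y$
positive and integral on $Z$. Then $yF^i\ge1$ for active $i$, which gives the second
claim. For the first, take $\gamma=V(g)$ and let $\lambda$ be the largest ratio
$yG^i/yF^i$ over active columns. If no column is active, take $y=\one_Z$ and
$\lambda=0$.
\end{proof}

A \emph{$Z$-run} is a finite or infinite sequence that satisfies~\eqref{eq:run} in
the rows of $Z$. We may set its inactive entries to zero, and we always do so. Put
$R=\gamma/(1-\lambda)$. Along a $Z$-run, the numbers $V_k=V(Fu_k+f)$ satisfy
$V_{k+1}\le\lambda V_k+\gamma$. Therefore
\begin{equation}\label{eq:finite}
 \text{all entries of a $Z$-run are at most }\max(V_1,R).
\end{equation}
On a periodic infinite $Z$-run the largest $V_k$ is at most $\lambda V_k+\gamma$, so
all entries are at most $R$.

\subsection{The payload set}

Put $U_0=\emptyset$ and
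\[
 U_{k+1}=\bigcup\{\supp G^i:\supp F^i\subseteq U_k\}.
\]
These sets increase, so $U_d=U_{d+1}$. The set $U_1$ consists of the observations fed
by a part of the assignment that is unobserved on the left side. Let
$L\in\{1,2,\dots,\infty\}$ be the supremum of the lengths of runs.

\begin{definition}[Long and short systems]\label{def:P}
The system is \emph{long} if it has a periodic infinite $Z$-run, and \emph{short}
otherwise. In particular it is long if $Z=\emptyset$. Define
\[
 P=\begin{cases}
 E&\text{if the system is long},\\
 U_{\min(L,d)}&\text{if the system is short}.
 \end{cases}
\]
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Long systems.} Fix a periodic $Z$-run $(\bar u_k)$ and an integer $T\ge1$
bounding the entries of all $F\bar u_k+f$. Take $v$ from~\eqref{eq:v}, and let the
integer $M\ge1$ bound the entries of $Fv$. Then $Gv\ge(1+1/M)Fv$. Define $t_1=M$ and
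$t_{k+1}=t_k+\lfloor t_k/M\rfloor$. We have
\[
 t_{k+1}Fv\le t_kGv,\qquad t_{k+1}\ge\Bigl(1+\frac1{2M}\Bigr)t_k.
\]
Given $n$, take $w_k$ from Lemma~\ref{lem:stock} and put
\[
 u_k=\bar u_k+w_k+t_kv\qquad(1\le k\le n).
\]
This is a run. In the rows of $Z$, the sequence $\bar u_k$
satisfies~\eqref{eq:run}, and the other two summands preserve the inequality. In the
rows of $A$, the surplus $T$ from Lemma~\ref{lem:stock} covers $F\bar u_{k+1}+f$.
The start has size $O(n^\sigma)$ and the end is at least $t_n\one_E$. We can achieve
$t_n\ge t$ with $n=O(\log t)$. Now~\eqref{eq:ends}, monotonicity and polynomial
growth give the bound.

\emph{Short systems.} Fix a run of length $n=\min(L,d)$. Let $\chi_k\in\{0,1\}^m$
indicate the columns with $\supp F^i\subseteq U_{k-1}$, and let the integer $M\ge1$
bound the row sums of $F$. For $w_k=tM^{n-k}\chi_k$ we have
\[
 Fw_1=0,\qquad Gw_k\ge tM^{n-k}\one_{U_k}\quad(k\le n),\qquad
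 Fw_{k+1}\le tM^{n-k}\one_{U_k}\quad(k<n).
\]
Adding $(w_k)$ to the fixed run gives a run with the same start, whose end is at
least $t\one_P$. By~\eqref{eq:ends}, $e(t\one_P)$ is bounded.

Finally, let $e\in\Gr^+$. By structural induction, $e(t\one_P)$ agrees with a
polynomial in $t$ for all large $t$. A polynomial of polylogarithmic growth is
constant.
\end{proof}

\subsection{Escapes}

\begin{lemma}[Bounded measures]\label{lem:bounded}
Every bounded monotone function $\beta:\N^I\to\N$ is an expression of $\Gr^+$.
\end{lemma}
\begin{proof}
The function is a finite sum of indicators $[\beta\ge k]$ of nonempty upward-closed
sets. By Dickson's lemma each is a finite maximum of products
$\prod_j[x_j\ge a_j]$. For $a\ge1$ we have $[x_j\ge a]=\min(1,\pred^{a-1}(x_j))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For long systems use Lemma~\ref{lem:price} with all the prices. In this case the
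orienter lies in $\Gr$.

Let the system be short, and put $S_k(x)=1+\sum_{j\notin U_k}x_j$. If $G^i$ is
nonzero outside $U_{k+1}$, then $F^i$ is nonzero outside $U_k$, so $u_i\le S_k(x)$.
Hence there is an integer $K\ge1$ such that all steps satisfy
\begin{equation}\label{eq:S}
 S_{k+1}(x')\le KS_k(x)\qquad(0\le k\le d).
\end{equation}

\emph{Case $L<d$.} Let $h(x)$ be the greatest length of a run with start at most $x$,
or zero if there is none. This function is monotone and at most $L$. Prefixing a step
to a run shows that $h(x)\ge h(x')+1$ on steps. By Lemma~\ref{lem:bounded},
\[
 e(x)=\sum_{k=0}^LK^k\,[h(x)\ge k]\,S_{L-k}(x)
\]
belongs to $\Gr^+$, and $e\ge S_L$. On a step, summand $L$ of $e(x')$ vanishes. For
$k<L$, inequality~\eqref{eq:S} shows that summand $k$ of $e(x')$ is at most summand
$k+1$ of $e(x)$. Summand $0$ of $e(x)$ is positive, so $e(x')<e(x)$.

\emph{Case $L\ge d$.} Now $P=U_d=U_{d+1}$, and~\eqref{eq:S} gives
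$S_d(x')\le KS_d(x)$. We construct a factor that shrinks geometrically.

Let $h(x)$ be the greatest length of a $Z$-run whose start is at most $x$ on $Z$, or
zero if there is none. No $Z$-run repeats a vector, since a repetition would give a
periodic one. So $h(x)$ is finite by~\eqref{eq:finite}. It is monotone, depends only
on the coordinates in $Z$, and satisfies $h(x)\ge h(x')+1$ on steps.

Put $\mu=(1+\lambda)/2\in[\frac12,1)$. By Lemma~\ref{lem:contract}, every step has
$1+V(x')\le(1+\gamma)(1+V(x))$. Moreover there is $B\ge1$ such that
\[
 1+V(x')\le\mu(1+V(x))\qquad\text{whenever }V(x)\ge B.
\]
The coefficients of $V$ are positive on $Z$, so $h$ has a finite maximum $h^*$ on
$\{V<B\}$. Define
\[
 \Phi(x)=(1+V(x))\,(2+2\gamma)^{\min(h(x),h^*)}.
\]
By Lemma~\ref{lem:bounded}, $\Phi\in\Gr^+$. On a step with $V(x)\ge B$, the first
factor is multiplied by at most $\mu$ and the second does not grow. On a step with
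$V(x)<B$, the first factor is multiplied by at most $1+\gamma$ and the exponent falls
by at least one. In both cases $\Phi(x')\le\mu\Phi(x)$.

Choose an integer $a\ge1$ with $K\mu^a<1$, and put $e=\Phi^aS_d$. Then
$e\ge S_d\ge1$ and $e(x')\le K\mu^ae(x)<e(x)$.
\end{proof}

\subsection{Sharpness}

In each system below an independent counter is added by Remark~\ref{rem:real}, and
$w,z$ range over $\N$.

\begin{proposition}[Four test systems]
\leavevmode
\begin{enumerate}
\item For $p\colon w\to2w$, we have $P=\{p\}$. Every integer power of the logarithm
occurs in Theorem~\ref{thm:main}(i), and polynomial growth cannot be omitted there.
\item For $(p,q)\colon(w,2z+2)\to(2w,z+1)$, we have $P=\emptyset$, although $p$
doubles at every step.
\item For $(p,q_1,q_2)\colon(w,1,2z)\to(2w,2z,1)$, we have $P=\emptyset$. With
rational assignments there would be runs of length $n$ with start $O(n)$ that reach
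$p=2^n$.
\item For $(q,p_1,p_2)\colon(2,w,0)\to(1,z,w)$, we have $P=\{p_1\}$, but no orienter
in $\Gr$ dominates $p_2$. So $\Gr$ cannot replace $\Gr^+$ in
Theorem~\ref{thm:main}(ii).
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Here $Z=\emptyset$ and $E=\{p\}$. The measure
$(2c+\lfloor\log_2(1+p)\rfloor)^K$ orients for every integer $K\ge1$, and so does
$3^c(1+p)$.

(ii) The expression $c+q+\max(q,1)\,p$ orients.

(iii) A run has $z_k\ge1$ and $z_{k+1}=0$ for $k<n$, so $L=2$. Long systems have
runs of every length, so this one is short. All $U_k$ are empty. Over the rationals
take $z_k=1/2$ and $w_k=2^{k-1}$.

(iv) Here $L=1$ and $U_1=\{p_1\}$. Let $e(c,q,p_1,p_2)\ge p_2$ be an orienter in
$\Gr$. Then $e(2,2,w,0)>w$ for all $w$, so some monomial of $e$ contains $p_1$ but not
$p_2$. Thus $e(1,1,z,0)$ is unbounded in $z$, contradicting
$e(1,1,z,0)<e(2,2,0,0)$.
\end{proof}

\section{Decision theorems}\label{sec:decision}

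All coefficients in the input are written in binary.

\begin{theorem}[Exact range of the original boundary]\label{thm:lp}
For a linear system the following are equivalent, and decidable in polynomial time.
\begin{enumerate}
\item The boundary holds.
\item $P=I\setminus\{c\}$.
\item Some $v\in\N^m$ has $(Fv)_c=0$ and $(Gv)_j>(Fv)_j$ for all $j\ne c$.
\end{enumerate}
If they fail, there is a payload-dependent orienter $(Kx_c+1)(x_c+1)+yx$ with
$K\in\N$ and $y\in\N^I$.
\end{theorem}
\begin{proof}
Condition (iii) is homogeneous, so it is a linear programming problem. If it fails,
(V1) gives a price $y$ over $\{c\}$. Lemma~\ref{lem:price} with $q=1$ gives the stated
orienter. It refutes (i), and it refutes (ii) by Theorem~\ref{thm:main}(i).

Assume (iii). By (V1) there is no price over $\{c\}$, so $E=I\setminus\{c\}$. The
vector $v$ is sustainable over $A$, so $Z\subseteq\{c\}$ by~\eqref{eq:closed}. The
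counter rows of $F$ and $G$ agree, so now every vector is sustainable over $A$. These
rows are nonzero, so~\eqref{eq:closed} forces $Z=\emptyset$. The system is long, and
(ii) follows.

For (i), suppose $e\in\Gr$ is a payload-dependent orienter. Choose $\rho\in(0,1)$ with
$(Fv)_j<\rho(Gv)_j$ for all $j\ne c$. Choose $u_0$ such that $k=(Gu_0)_c\ge1$
satisfies $\theta_k\rho<1$. The steps at $u_0+tv$ all have $x'_c=k$. For large $t$
they have $x_j\le\rho x'_j$ for all $j\ne c$, and these $x'_j$ tend to infinity. This
contradicts Lemma~\ref{lem:scale}.
\end{proof}

For $(c,p_0)$, the unit vector of the column $p_0(s)$ satisfies (iii).

\begin{theorem}[Complexity of the payload set]\label{thm:pspace}
Given a linear system and $j\in I$, deciding whether $j\in P$ is PSPACE-complete.
\end{theorem}
\begin{proof}
The sets $E$ and $Z$ are each found by at most $d+1$ linear programs. One more gives
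$V$, and hence $R$, with polynomial bit size. The sets $U_k$ are computed directly.
The system is long exactly when there is a cycle in the graph whose vertices are the
vectors in $\N^m$ with entries at most $R$, and whose edges are given by the rows $Z$
of~\eqref{eq:run}. This can be tested nondeterministically in polynomial space. The
number $\min(L,d)$ is determined by $d$ integer programs. Definition~\ref{def:P} now
gives the upper bound.

For hardness we reduce from the following problem: given a formula $\phi(z,z')$ in
conjunctive normal form, does the directed graph it defines on $\{0,1\}^\nu$ have a
cycle? This problem is PSPACE-hard. Indeed, take the configurations of a deterministic
polynomial-space machine, with a binary clock large enough for its computation. Let
each transition increment the clock, without overflow. Add an edge from every
accepting configuration to the initial configuration at clock zero. A cycle must use
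an added edge, so one exists exactly when the machine accepts. The edge relation has a
circuit of polynomial size. Adding its gate values to $z$ turns it into a conjunctive
normal form without affecting the existence of cycles.

Given $\phi$, use two columns $a_i,\bar a_i$ for the literals of each variable, one
column $w$, and an independent counter. We specify the non-counter rows by their run
inequalities~\eqref{eq:run}, where primes refer to $u_{k+1}$:
\[
 a'_i+\bar a'_i\le1,\qquad 1\le a_i+\bar a_i,\qquad w'\le2w.
\]
Call the last row $p$. For a clause with literals $\alpha_1,\dots,\alpha_s$ on $z$ and
$\beta_1,\dots,\beta_t$ on $z'$, add the row
\[
 1+\bar\beta'_1+\dots+\bar\beta'_t\le t+\alpha_1+\dots+\alpha_s,
\]
where a bar denotes the complementary literal. Remark~\ref{rem:real} realizes this
system. In a run of length $n$, the vectors $u_2,\dots,u_{n-1}$ encode truth
assignments that form a path in the graph.

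If the graph is acyclic, then $L$ is finite and the system is short. Every column that
is zero in $F$ is zero in $G$, so all $U_k$ are empty and $P=\emptyset$. If the graph
has a cycle, follow it for $n$ steps, with $w_k=2^{k-1}$ and with the counter falling
from $n$ to $0$. This run has start $O(n)$ and ends with $p=2^n$.
By~\eqref{eq:ends} and Theorem~\ref{thm:main}(ii), $p\in P$.
\end{proof}

The last theorem explains why the classification is stated for observations rather
than individual orienters, for all assignments, and for linear maps.

\begin{theorem}[Undecidable extensions]\label{thm:undec}
The following problems are undecidable.
\begin{enumerate}
\item Whether a given $e\in\Gr$ orients a certain fixed linear system with eleven
observations.
\item Whether the boundary holds on ground instances for $c$ and one coordinate $p$ of
a given natural matrix interpretation.
\item Whether the boundary holds under all assignments for $c$ and one coordinate $p$
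of a given interpretation by polynomial maps with natural coefficients.
\end{enumerate}
\end{theorem}
\begin{proof}
By Matiyasevich's nine unknowns theorem~\cite{Jones}, it is undecidable whether
$Q\in\mathbb Z[z_1,\dots,z_9]$ has a zero in $\N^9$. Write $Q^2=Q^+-Q^-$, where
$Q^\pm$ have natural coefficients.

(i) Take the system $(k+1,q,z)\to(k,q+1,z)$ with $z\in\N^9$. The expression
$c\,Q^+(z)+q\,Q^-(z)$ drops by $Q(z)^2$. It orients exactly when $Q$ has no zero.

For the other parts, note two consequences of Theorem~\ref{thm:one}. If $p'\le p$ on
all steps, the boundary fails. If, for a fixed $\varepsilon>0$, every counter value
admits steps with $p'\ge(1+\varepsilon)p$ and $p'$ arbitrarily large, the boundary
holds, since~\eqref{eq:drift} fails at any $k>K/\varepsilon$.

(ii) Take rational column-stochastic matrices $M_0,M_1$, a rational probability vector
$\pi$, a row $\eta$ of zeros and ones, and a rational $\tau\in[0,1]$. It is undecidable
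whether some product $M$ of copies of $M_0,M_1$ has $\eta M\pi>\tau$~\cite{BC}. Let
$\kappa$ be a common denominator of the data. Define a hidden vector $h$ by
\begin{align*}
 h(\zero)&=\kappa\pi, & h(\suc(t))&=\kappa M_0h(t),\\
 h(\wrap(s,t))&=\kappa M_1h(t), & h(\recur(b,s,n))&=2h(n).
\end{align*}
Put $p(\recur(b,s,n))=\kappa\tau|h(s)|$ and $p(\wrap(s,t))=\kappa\eta h(s)$, with
$p=0$ elsewhere. Each ground value of $h$ is a positive multiple of some $M\pi$, and
arbitrarily large multiples of each $M\pi$ occur. The counter does not depend on $s$.
So the boundary holds exactly when some $\eta M\pi$ exceeds $\tau$.

(iii) Use hidden coordinates $(z_0,z)\in\N^{10}$ of $s$, as in Remark~\ref{rem:real},
to obtain $p=z_0Q^+(z)$ and $p'=z_0(Q^-(z)+1)$. If $Q$ has no zero, then $p'\le p$ on
all steps. At a zero of $Q$ we have $p'=z_0(Q^+(z)+1)$, and we let $z_0$ grow. So the
boundary holds exactly when $Q$ has a zero.
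\end{proof}

\section{Related work}

\paragraph{Direct measures.}
The problem, the counter, the grammar $\Gr$ and the idea of escaping by multiplying
counter and payload are taken from~\cite{Rah}. Lemma~\ref{lem:price} iterates that
escape. The payload pump of~\cite{Rah} corresponds to the set $U_1$. The results of
that paper on contextual rewriting and on its residual polynomial problem are not
addressed here.

\paragraph{Growth-rate analysis.}
Polynomial boundedness of variables is decidable in polynomial time for the
bounded-loop language of Ben-Amram, Jones and Kristiansen~\cite{BJK}. It is
PSPACE-complete when resets are added~\cite{BA}. That language has no guards, whereas
the inequalities~\eqref{eq:run} can block a run and are sensitive to integrality. The
dichotomies for vector addition systems with states~\cite{Ler,Zul} concern finitely
many transitions with constant effects. Our steps have unbounded effects and can
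multiply or divide an observation.

\paragraph{Linear-constraint loops.}
Inequality~\eqref{eq:run} defines a special integer linear-constraint loop;
see~\cite{Survey} for the general theory. The counter makes termination immediate for
our loops. The question here is which variables a monotone ranking function can
dominate.

\section{Conclusion}

The Orientation Boundary does not require the copied argument to be unobserved on the
left side. For one payload it fails exactly under the bound~\eqref{eq:drift}, and it
holds for all the families of Theorem~\ref{thm:retain}. For linear systems it is the
extreme case $P=I\setminus\{c\}$ of a classification that covers all monotone measures
of polynomial growth. Our construction of escapes relies on the counter. We leave open
the classification of matrix interpretations that have no counter coordinate.

\end{document}
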